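\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,mathtools}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\DeclarePairedDelimiterXPP\pk[1]{\mathbb{P}}\{\}{}{#1}
\DeclarePairedDelimiterXPP\E[1]{\mathbb{E}}\{\}{}{#1}
\DeclarePairedDelimiterXPP\ind[1]{\mathbb{I}}(){}{#1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\tZ}{\widetilde{\boldsymbol{Z}}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\QED}{\hfill$\Box$}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}

\begin{document}

\title[Max-stable processes and homogeneous functionals]
{A Short Proof of the Homogeneous Functional Identity for Max-Stable Processes}
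\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Hashorva and Kume showed that two continuous, almost surely
non-zero spectral processes of the same multivariate $\alpha$-Fr\'echet
max-stable process give the same expectation to every non-negative measurable
$\alpha$-homogeneous functional. We prove this by writing all these expectations
as integrals against one finite measure, whose distribution function is obtained
from the law of the max-stable process by a single subtraction. The argument
needs no limit theorem, differentiation, inclusion--exclusion or gluing of local
laws. Their converse and their construction of spectral processes from tilted
processes, both under the normalisation $\E{\norm{\Z(t)}^\alpha}=1$, take one
further application of Tonelli's theorem.
\end{quote}

\noindent{\bf Key Words:} Max-stable process; spectral process; homogeneous
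functional; tilting; generalised Pareto process.\\
{\bf AMS Classification:} Primary 60G70; secondary 60G60.

\section{Introduction}

Fix $\alpha>0$ and positive integers $d,m$, and put $\TT=\R^m$,
$T_0=\mathbb{Q}^m$. Let $C$ be the set of continuous functions
$f=(f_1,\ldots,f_d):\TT\to[0,\infty)^d$, with the $\sigma$-field $\CC$ generated
by the evaluations at the points of $T_0$. Throughout, $\norm{\cdot}$ is an
arbitrary norm on $\R^d$, and $\Z$ is a random element of $C$ with
$\E{\norm{\Z(t)}^\alpha}<\infty$ for all $t\in\TT$. Following de Haan \cite{dH},
it generates the max-stable process
\begin{equation}\label{eq:dH}
\X(t)=\sup_{j\ge1}\Gamma_j^{-1/\alpha}\Z^{(j)}(t),\qquad t\in\TT .
\end{equation}
Here the supremum is componentwise, the $\Gamma_j$ are the points of a unit rate
Poisson process on $(0,\infty)$, and the $\Z^{(j)}$ are independent copies of
$\Z$, independent of these points. A random element $\tZ$ of $C$ is a
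\emph{spectral process} of $\X$ if using it in place of $\Z$ in \eqref{eq:dH}
leaves the finite-dimensional distributions unchanged.

Let $\LL$ be the class of functionals
\[
L(f)=\sup_{k\in K}u_k f_{i_k}(t_k)^\alpha,\qquad
u_k>0,\quad 1\le i_k\le d,\quad t_k\in\TT,
\]
where $K$ is finite or countable and $\sup\emptyset=0$. This class is closed
under the pointwise maximum $\vee$. The pairs $(\Gamma_j,\Z^{(j)})$ form a
Poisson process with intensity $dr\,\pk{\Z\in df}$, and $L(\X)\le1$ says that
none of them lies in $\{(r,f):r<L(f)\}$. This gives the familiar formula
\begin{equation}\label{eq:void}
\pk{L(\X)\le1}=\exp\bigl(-\E{L(\Z)}\bigr),\qquad L\in\LL .
\end{equation}
The probabilities on the left determine, and are determined by, the
finite-dimensional distributions of $\X$. Hence
\begin{equation}\label{eq:crit}
\tZ\text{ is a spectral process of }\X
\iff \E{L(\Z)}=\E{L(\tZ)}\ \text{ for all }L\in\LL .
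\end{equation}

For $\beta\ge0$ let $E_\beta$ consist of the measurable maps $H:C\to[0,\infty]$
with $H(cf)=c^\beta H(f)$ for all $c>0$ and $f\in C$. Clearly
$\LL\subset E_\alpha$. The central assertion of Hashorva and Kume
\cite[Prop.~2.1]{HK} is that almost surely non-zero spectral processes of $\X$
satisfy
\begin{equation}\label{eq:main}
\E{H(\Z)}=\E{H(\tZ)}
\end{equation}
for \emph{every} $H\in E_\alpha$. The purpose of this note is to give a simpler
proof of their proposition. We know of three earlier routes from
\eqref{eq:crit} to identities of the form \eqref{eq:main}.

\smallskip
\noindent\emph{Conditional limits.} In \cite{HK} a tilted version of $\Z$ is
identified, for each $h\in\TT$, as the limit in law of
$\X/\norm{\X(h)}_\infty$ given that $\norm{\X(h)}_\infty$ is large. These local
laws are then glued by integrating over $h$. A conditional limit is also used in
\cite[Prop.~2.5]{OSZ}, on compact index sets.

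\smallskip
\noindent\emph{Normalisation.} One changes the measure so that some $L\in\LL$
becomes constant along the spectral process. The law of the normalised process
is then identified by Balkema's lemma \cite[Lem.~4.1]{dHP}, which amounts to a
differentiation, see \cite[Prop.~2.15]{FS}. For random vectors this is done in
\cite[Lem.~3.2]{HK}, and \cite[Thm~2]{MSS} is an analogue for zonoids. An
infinite-dimensional form is the extension theorem for max-linear isometries of
Wang and Stoev \cite[Thms~3.1, 3.2]{WS}, which is based on regular set
isomorphisms and ratio $\sigma$-fields.

\smallskip
\noindent\emph{Exponent measures.} The expectation $\E{H(\Z)}$ is the mass of
$\{H>1\}$ under the exponent measure, so the work lies in showing that $\X$
determines this infinite measure. One computes it on intersections of exceedance
sets by inclusion--exclusion, and then covers the non-zero functions by countably
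many sets of finite mass. A recent version, for fields on trees and their shifts,
is due to Hashorva and Novikov \cite[Lem.~2.1, Prop.~2.2]{HN}.

\smallskip
In the first two routes, the limit or the derivative serves to isolate the law of
a normalised process. This is more than \eqref{eq:main} requires, because a ratio
of two $\alpha$-homogeneous functionals does not see a random scale factor. The
third route keeps the scale, at the price of an infinite measure. We keep the
scale only on the set $\{M>1\}$, where $M\in\LL$ is integrable and vanishes only
at $0$. The resulting measure is finite. Since $M\vee L\in\LL$, its distribution
function is a difference of two of the expectations in \eqref{eq:crit}, and
integrating $H/M$ against it gives \eqref{eq:main}.

Section 2 states the result and records the origin of the ingredients. The proofs
are in Section 3. Besides \eqref{eq:crit}, they use only Tonelli's theorem and
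the fact that a finite measure is determined by its values on a generating
$\pi$-system containing the whole space.

\section{Results}

We write $0$ for the zero function and set $0\cdot\infty=0$. Parts of the
statement use the normalisation
\begin{equation}\label{eq:norm}
\E{\norm{\Z(h)}^\alpha}=1,\qquad h\in\TT .
\end{equation}
When it holds, the tilted process $\bTh^{[h]}$ is the random element of $C$ with
law
\begin{equation}\label{eq:theta}
\pk{\bTh^{[h]}\in A}
=\E[\big]{\norm{\Z(h)}^\alpha\,\ind{\Z/\norm{\Z(h)}\in A}},\qquad A\in\CC,
\end{equation}
the integrand being zero where $\Z(h)=0$. Let $W$ be a $T_0$-valued random
variable, independent of the tilted processes, with $p(h)=\pk{W=h}>0$ for all
$h\in T_0$.

\begin{prop}[Hashorva and Kume]\label{prop}
Let $\X$ be given by \eqref{eq:dH} with $\pk{\Z\ne0}=1$, and let $\tZ$ be a
random element of $C$.

\noindent i) If $\tZ$ is a spectral process of $\X$ and $\pk{\tZ\ne0}=1$, then
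\eqref{eq:main} holds for all $H\in E_\alpha$.

Conversely, suppose that $\Z$ and $\tZ$ satisfy \eqref{eq:norm}, and that
\eqref{eq:main} holds for $H(f)=\norm{f(h)}^\alpha F(f)$ whenever $h\in\TT$ and
$F\in E_0$. Then $\Z$ and $\tZ$ generate max-stable processes with the same law.

\noindent ii) If $\Z$ satisfies \eqref{eq:norm}, then for every $W$ as above
\[
\Z_W=\frac{\bTh^{[W]}}
{\bigl(\sum_{s\in T_0}p(s)\norm{\bTh^{[W]}(s)}^\alpha\bigr)^{1/\alpha}}
\]
is almost surely well defined and is a spectral process of $\X$.
\end{prop}

\begin{remark}
i) If the assumptions $\pk{\Z\ne0}=\pk{\tZ\ne0}=1$ are dropped from the first
assertion, the proof still gives \eqref{eq:main} for all $H\in E_\alpha$ with
$H(0)=0$. The only other possible value of $H(0)$ is $\infty$.

\noindent ii) Continuity enters only through two facts: countably many
evaluations generate the same $\sigma$-field as all of them, and these
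evaluations vanish simultaneously only at $f=0$. The proof therefore applies
verbatim to c\`adl\`ag paths on $\R$, and to finite or countable $\TT=T_0$.
\end{remark}

The uniqueness of normalised spectral processes, on which the first two routes
rest, now comes out as a consequence.

\begin{cor}\label{cor}
Let $\Z$ and $\tZ$ be spectral processes of $\X$. If $G(\Z)=G(\tZ)=1$ almost
surely for some $G\in E_\alpha$, then $\Z$ and $\tZ$ have the same law.
\end{cor}

\begin{remark}
The ingredients of the proof are known individually. A weighted supremum such as
$M$ is used in \cite[proof of Thm~2.4]{DHS} for the polar decomposition of a
given tail measure, and it is a function of full support in the sense of
\cite{WS}. The measure $\mu$ in \eqref{eq:mu} is the exponent measure restricted
to $\{M>1\}$. Up to its total mass, it is the law of a Pareto process of the kind
studied in \cite{FdH,DR}. Accordingly, \eqref{eq:df} is a form of the multivariate
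generalised Pareto distribution function of Rootz\'en and Tajvidi \cite{RT}. A
difference of the same type, at a single site $h$, occurs inside the limit
calculation of \cite{HK}. Dividing $H$ by a positive homogeneous functional, and
the calculation \eqref{eq:chain}, are also taken from \cite{HK}. Our contribution
is the observation that \eqref{eq:df}, for one global $M\in\LL$, proves the first
assertion of the proposition outright.
\end{remark}

\section{Proofs}

For $G,H\in E_\alpha$, let $H/G$ denote the quotient on $\{0<G<\infty\}$,
extended by zero elsewhere. Then $H/G\in E_0$. If $G$ vanishes exactly at $0$
and $\E{G(\Z)}<\infty$, then $G(\Z)$ is almost surely finite, and so
\begin{equation}\label{eq:cancel}
\E{G(\Z)\,(H/G)(\Z)}=\E{H(\Z)\ind{\Z\ne0}}.
\end{equation}

\medskip
\noindent\textsc{Proof of Proposition} \ref{prop}.
\emph{First assertion of i).} Enumerate $\{1,\ldots,d\}\times T_0$ as
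$(i_k,t_k)$, $k\ge1$. Choose $q_k>0$ with
$\sum_k q_k\E{Z_{i_k}(t_k)^\alpha}<\infty$, and put
\[
M(f)=\sup_{k\ge1}q_kf_{i_k}(t_k)^\alpha .
\]
Then $M\in\LL$ vanishes exactly at $0$, and $\E{M(\tZ)}=\E{M(\Z)}<\infty$ by
\eqref{eq:crit}. Define the finite measure
\begin{equation}\label{eq:mu}
\mu(A)=\E*{\int_0^{M(\Z)}\ind{r^{-1/\alpha}\Z\in A}\,dr},\qquad A\in\CC,
\end{equation}
and define $\widetilde\mu$ likewise from $\tZ$, with the same $M$.

Let $L\in\LL$ have finitely many terms, so that $\E{L(\Z)}<\infty$. Since
$L(r^{-1/\alpha}\Z)\le1$ means $r\ge L(\Z)$, we have
\begin{equation}\label{eq:df}
\mu\{L\le1\}=\E{(M(\Z)-L(\Z))_+}=\E{(M\vee L)(\Z)}-\E{L(\Z)} .
\end{equation}
Both $M\vee L$ and $L$ belong to $\LL$, so
$\mu\{L\le1\}=\widetilde\mu\{L\le1\}$ by \eqref{eq:crit}. The sets $\{L\le1\}$
are the finite-dimensional lower orthants with positive corners, together with
$C$ itself. They form a $\pi$-system generating $\CC$, and therefore
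$\mu=\widetilde\mu$.

For $H\in E_\alpha$, the value $(H/M)(r^{-1/\alpha}\Z)$ does not depend on $r$.
Thus \eqref{eq:mu} and \eqref{eq:cancel} give
\[
\int_C (H/M)\,d\mu=\E{M(\Z)\,(H/M)(\Z)}=\E{H(\Z)\ind{\Z\ne0}} .
\]
The same holds for $\widetilde\mu$ and $\tZ$. As $\mu=\widetilde\mu$ and both
processes are almost surely non-zero, \eqref{eq:main} follows.

\smallskip
\emph{Assertion ii) and the converse in i).} Put
$S(f)=\sum_{h\in T_0}p(h)\norm{f(h)}^\alpha$. Then $S\in E_\alpha$ vanishes
exactly at $0$, and $\E{S(\Z)}=1$. Hence $0<S(\Z)<\infty$ almost surely. By
\eqref{eq:theta} the same is true of each $S(\bTh^{[h]})$, so $\Z_W$ is well
defined. For $H\in E_\alpha$ we have $H(\Z_W)=(H/S)(\bTh^{[W]})$ almost surely.
Conditioning on $W$, and then using \eqref{eq:theta}, Tonelli's theorem and
\eqref{eq:cancel}, we obtain
\begin{equation}\label{eq:chain}
\begin{split}
\E{H(\Z_W)}&=\sum_{h\in T_0}p(h)\,\E{\norm{\Z(h)}^\alpha\,(H/S)(\Z)}\\
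&=\E{H(\Z)\ind{\Z\ne0}} .
\end{split}
\end{equation}
Take $H=L\in\LL$. The indicator can be dropped because $L(0)=0$, and ii) follows
from \eqref{eq:crit}.

Under the hypotheses of the converse, $\E{S(\tZ)}=1$, so the second equality in
\eqref{eq:chain} holds for $\tZ$ as well. Since $L/S\in E_0$, the two sums agree
term by term. Hence $\E{L(\Z)}=\E{L(\tZ)}$ for all $L\in\LL$, and
\eqref{eq:crit} completes the proof. \QED

\medskip
\noindent\textsc{Proof of Corollary} \ref{cor}. Homogeneity forces
$G(0)\in\{0,\infty\}$, so $\Z$ and $\tZ$ are almost surely non-zero. Given
$A\in\CC$, let $H(f)=G(f)\ind{G(f)^{-1/\alpha}f\in A}$ on $\{0<G<\infty\}$, and
$H(f)=0$ elsewhere. Then $H\in E_\alpha$, and \eqref{eq:main} reads
$\pk{\Z\in A}=\pk{\tZ\in A}$. \QED

\begin{thebibliography}{99}

\bibitem{dH} L.~de Haan, ``A spectral representation for max-stable processes,''
\emph{Ann. Probab.}, vol.~12, pp.~1194--1204, 1984.

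\bibitem{HK} E.~Hashorva and A.~Kume, ``Multivariate max-stable processes and
homogeneous functionals,'' \emph{Statist. Probab. Lett.}, vol.~173, 109066, 2021.
arXiv:2102.06736.

\bibitem{OSZ} M.~Oesting, M.~Schlather, and C.~Zhou, ``On the normalized spectral
representation of max-stable processes on a compact set,'' arXiv:1310.1813, 2013.

\bibitem{dHP} L.~de Haan and J.~Pickands III, ``Stationary min-stable stochastic
processes,'' \emph{Probab. Theory Relat. Fields}, vol.~72, pp.~477--492, 1986.

\bibitem{FS} M.~Falk and G.~Stupfler, ``An offspring of multivariate extreme value
theory: the max-characteristic function,'' \emph{J. Multivariate Anal.}, vol.~154,
pp.~85--95, 2017. arXiv:1603.02575.

\bibitem{MSS} I.~Molchanov, M.~Schmutz, and K.~Stucki, ``Invariance properties of
random vectors and stochastic processes based on the zonoid concept,''
\emph{Bernoulli}, vol.~20, pp.~1210--1233, 2014.

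\bibitem{WS} Y.~Wang and S.~A. Stoev, ``On the structure and representations of
max-stable processes,'' \emph{Adv. in Appl. Probab.}, vol.~42, pp.~855--877, 2010.
Results are numbered as in arXiv:0903.3594.

\bibitem{HN} E.~Hashorva and S.~Novikov, ``Branch-stationary max-stable fields on
rooted trees,'' arXiv:2608.12947, 2026.

\bibitem{DHS} C.~Dombry, E.~Hashorva, and P.~Soulier, ``Tail measure and spectral
tail process of regularly varying time series,'' \emph{Ann. Appl. Probab.},
vol.~28, pp.~3884--3921, 2018.

\bibitem{FdH} A.~Ferreira and L.~de Haan, ``The generalized Pareto process; with a
view towards application and simulation,'' \emph{Bernoulli}, vol.~20,
pp.~1717--1737, 2014.

\bibitem{DR} C.~Dombry and M.~Ribatet, ``Functional regular variations, Pareto
processes and peaks over threshold,'' \emph{Stat. Interface}, vol.~8, pp.~9--17,
2015.

\bibitem{RT} H.~Rootz\'en and N.~Tajvidi, ``Multivariate generalized Pareto
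distributions,'' \emph{Bernoulli}, vol.~12, pp.~917--930, 2006.

\end{thebibliography}
\end{document}
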